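\documentclass[10pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\fb}{{\boldsymbol{\alpha}}}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\eliminf}{ess\,lim\,inf}
\DeclareMathOperator*{\elimsup}{ess\,lim\,sup}

\begin{document}

\title[The ergodic problem with measurable diffusion]{The viscous ergodic problem with measurable diffusion: the interval of ergodic constants and its correctors}
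\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the ergodic equation $H(x,\nabla u,D^2u)=c$ in $\R^m$ for Bellman and Isaacs Hamiltonians whose ingredients, including the controlled diffusion matrix, are only measurable in $x$. We assume continuity in a compact control variable, local boundedness, local uniform ellipticity, and a Lyapunov condition, which also fixes the growth allowed for $u$. The constants $c$ for which there is a viscosity solution fill a compact interval, and at each endpoint the normalized solution is unique. For Bellman Hamiltonians, every interior point carries a continuum of normalized solutions, and both endpoints are values of optimization problems over invariant measures. The interval can have positive length if $m\ge3$. It is a single point, and the solution is a strong one, if $m\le 2$ or if $H$ is a Bellman Hamiltonian with continuous diffusion matrix.
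\end{abstract}

\maketitle

\section{Introduction}

This paper describes the set of solutions of the ergodic problem
\begin{equation}\label{eq:E}
\textit{find $c\in\R$ and $u\in C(\R^m)$ such that}\quad H(x,\nabla u,D^2u)=c\quad\text{in }\R^m
\end{equation}
when no ingredient of the equation is continuous in $x$. The model case is the Bellman Hamiltonian
\begin{equation}\label{eq:B}
H(x,\nabla u,D^2u)=\min_{\alpha\in A}\{-\cL_\alpha u(x)+f(x,\alpha)\},
\end{equation}
where $\cL_\alpha u=\tr(a(x,\alpha)D^2u)+b(x,\alpha)\cdot\nabla u$. The following assumptions are in force throughout.

\begin{description}
\item[H1] $A$ is a compact metric space. The symmetric matrix $a$, the vector $b$ and the scalar $f$ are Borel in $x$ and continuous in $\alpha$.
\item[H2] For every ball $B$ there are $0<\lambda\le\Lambda$ and $\beta>0$ such that $\lambda I\le a\le\Lambda I$ and $|b|\le\beta$ on $B\times A$.
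\item[H3] There are $R_0>0$, a locally bounded Borel function $h\ge1$ with $|f(x,\alpha)|\le h(x)$, and $C^2$ functions $V,W\ge1$ with $V=o(W)$ as $|x|\to\infty$, such that
\[
\cL_\alpha V\le-h,\qquad \cL_\alpha W\le0\qquad\text{for }|x|\ge R_0,\ \alpha\in A.
\]
\end{description}

Part of the theory needs no concavity. Put $\cG(x,p,X)=\max_\alpha\{\tr(a(x,\alpha)X)+b(x,\alpha)\cdot p\}$. We call a Borel function $H$ \emph{admissible} if
\begin{equation}\label{eq:adm}
H(x,p,X)-H(x,p',X')\le\cG(x,p'-p,X'-X),\qquad |H(x,0,0)|\le h(x).
\end{equation}
This covers \eqref{eq:B}, its analogue with a maximum, and the Isaacs Hamiltonians obtained by a min--max over $A=A_1\times A_2$. Equations are understood in the $L^q$-viscosity sense, with $q=\max\{m,2\}$. We set
\[
\cS(c)=\{u\in C(\R^m):\ u\text{ solves }\eqref{eq:E},\ u(0)=0,\ u=o(W)\text{ as }|x|\to\infty\}.
\]
The elements of $\cS(c)$ are the \emph{correctors}, and $c$ is an \emph{ergodic constant} if $\cS(c)\neq\emptyset$.

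The \textbf{main result} (Theorem \ref{thm:main}) can be summarized as follows. \emph{Assume (H1)--(H3) and let $H$ be admissible.}
\begin{enumerate}[label=(\roman*)]
\item (Existence) \emph{The ergodic constants form a nonempty compact interval $[c_-,c_+]$, and all correctors satisfy $|u|\le CV$.}
\item (Uniqueness) \emph{There is exactly one corrector for $c=c_-$ and one for $c=c_+$.}
\item (Multiplicity) \emph{For the Hamiltonian \eqref{eq:B}, every $c\in(c_-,c_+)$ has a continuum of correctors.}
\item (Duality) \emph{For the Hamiltonian \eqref{eq:B}, $c_-$ is the least mean of $f$ over invariant occupation measures, and $c_+$ is the infimum over feedbacks of the largest invariant mean of $f$.}
\item (Strong solutions) \emph{If $m\le2$, or if $H$ is given by \eqref{eq:B} with $a$ continuous, then $c_-=c_+$ and the corrector solves the equation almost everywhere.}
\end{enumerate}
So, for a Bellman equation, the corrector is unique precisely when the ergodic constant is extremal. For every $m\ge3$ there are linear equations with $c_-<c_+$ (Example \ref{ex:linear}). Statement (iii) fails for general admissible Hamiltonians when $m\ge4$ (Example \ref{ex:nonconcave}).

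Our starting point is the main theorem of Kouhkouh \cite{K}. Its setting is that of a locally bounded drift and
\begin{equation}\label{eq:K}
\underline\Lambda I\le a\le\overline\Lambda I,\qquad b\cdot x\le\gamma_1-\gamma_2|x|^\chi,\qquad |f|\le K_f(1+|x|)^d,
\end{equation}
with positive constants. It assumes in addition that $a$ is Lipschitz, that $|b|\le K_b(1+|x|)^\theta$, that the data depend weak-$*$ continuously on the feedback, and that the domain of the closed generator is the same for all feedbacks. It gives a strong solution of polynomial growth and a formula for $c$. For that $c$, it gives uniqueness of $u$ when $b$ is locally Lipschitz and $\theta=1$.

Under (H1), Corollary \ref{cor:K} needs none of these additional assumptions. If $a$ is continuous, it gives a strong solution, the formula for $c$, and uniqueness of the pair $(c,u)$ in an exponential growth class whose rate cannot be increased. If $a$ is only measurable, (i)--(iv) describe what happens instead. The corollary also gives the optimal growth exponent $d+2-\chi$, which corrects the exponent stated in \cite{K}; see Example \ref{ex:growth}.

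\medskip
\textbf{Related results.}

\noindent\textbullet\quad\textbf{With a regular diffusion matrix.} The linear problem is the Poisson equation, for which existence and growth estimates under recurrence conditions are due to Pardoux and Veretennikov \cite{PV}. The theory with an uncontrolled diffusion matrix is presented in \cite{ABG}. A controlled diffusion matrix is allowed in \cite{CFP} under Lipschitz and dissipativity conditions, and in \cite{AMV} in dimension one. Bardi and Cesaroni \cite{BC} treat it for locally Lipschitz coefficients and bounded uniformly continuous costs, and our Lemma \ref{lem:liouville} is their Liouville argument. The recent work \cite{ZZ} combines a Lyapunov function with the Harnack inequality to prove ergodicity of sublinear semigroups, with applications to diffusions with Lipschitz drift. Half-lines of ergodic constants are familiar for superlinear Hamiltonians \cite{KS}. They reflect the behavior of solutions at infinity, whereas the interval found here has a local origin.

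\noindent\textbullet\quad\textbf{With a measurable diffusion matrix.} The closest results concern the Dirichlet problem. Viscosity solutions exist \cite{CCKS,CKLS}, and need not be unique for $m\ge3$ \cite{N,S2}. Jensen and \'Swi\k{e}ch \cite{JS} constructed the minimal and maximal ones. Krylov introduced cut-off equations with strong solutions \cite{Kr1} and used them to obtain extremal solutions of parabolic problems \cite{Kr2}. Criens, Park and Park \cite{CPP} recently identified the value of the exit-time control problem with the minimal solution, allowing drifts in $L^m$, and gave an example with infinitely many solutions. Our formula for $c_-$ is an ergodic counterpart of their representation. Linear programs over occupation measures are classical in ergodic control \cite{ABG,BB}, and are the basis of \cite{K}. We know of no earlier result describing all ergodic constants in the measurable setting, or deciding for which of them the corrector is unique.

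\medskip
Our method starts from Krylov's upper and lower cut-offs, which lead to $c_+$ and $c_-$. To reach an intermediate constant, we use the upper cut-off on one side of a hyperplane and the lower one on the other side, and slide the hyperplane. Rotating it then gives a family of correctors with the same constant. If this family reduced to one function, that function would obey a comparison principle away from a single point. We exclude this by a removability result for Bellman equations (Proposition \ref{prop:point}). It is a nonlinear relative of the uniqueness theorem for linear equations with one point of discontinuity, due to Caffarelli and extended in \cite{CEF}. The idea of using the Harnack inequality on spheres around the point comes from that linear theory.

\textbf{Section \ref{sec:survey}} collects the known results that we use. \textbf{Section \ref{sec:prelim}} contains comparison results, an a priori estimate and the removability result. In \textbf{Section \ref{sec:main}} we study the truncated problems and the duality formulas, prove the main theorem, and give the examples.

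\section{Survey of known results}\label{sec:survey}

\subsection{Viscosity solutions with measurable ingredients}

We write $F[u]=F(x,\nabla u,D^2u)$, and $B_R$ for the open ball of radius $R$ centered at $0$. Given $\lambda,\Lambda,\beta$, let $\cN^+(p,X)$ and $\cN^-(p,X)$ be the maximum and the minimum of $-\tr(\tilde aX)-\tilde b\cdot p$ over $\lambda I\le\tilde a\le\Lambda I$ and $|\tilde b|\le\beta$. An \emph{operator} on a bounded open set $\Omega$ is a Borel function $F$ such that $F(\cdot,0,0)$ is bounded and
\begin{equation}\label{eq:SC}
\cN^-(p-p',X-X')\le F(x,p,X)-F(x,p',X')\le\cN^+(p-p',X-X').
\end{equation}
On a ball, $-\cG$ and all admissible Hamiltonians are operators, with the constants of (H2).

A function $u\in C(\Omega)$ is a subsolution, written $F[u]\le0$, if $\eliminf_{x\to x_0}F[\varphi]\le0$ whenever $\varphi\in W^{2,q}_{\rm loc}$ and $u-\varphi$ has a local maximum at $x_0$. Supersolutions are defined symmetrically, and a solution is both. We say that $u$ is \emph{strong} if $u\in W^{2,q}_{\rm loc}$. Any solution of $F[u]=0$ satisfies, with $M=\sup|F(\cdot,0,0)|$,
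\begin{equation}\label{eq:ext}
\cN^-[u]\le M,\qquad \cN^+[u]\ge-M.
\end{equation}

\begin{theorem}[\cite{CCKS}]\label{thm:CCKS}
Let $F,F_k$ be operators on $\Omega$ with the same $\lambda,\Lambda,\beta$.
\begin{enumerate}[label=(\roman*)]
\item (Consistency) A strong function is a subsolution if and only if $F[u]\le0$ a.e.
\item (Comparison) If $u,v\in C(\overline\Omega)$, $F[u]\le0\le F[v]$, and one of them is strong, then $u-v\le\max_{\partial\Omega}(u-v)$.
\item (Stability) Suppose that $F_k[u_k]\le0$, that $u_k\to u$ locally uniformly, and that $F_k[\varphi]\to F[\varphi]$ in $L^q_{\rm loc}$ for all $\varphi\in W^{2,q}_{\rm loc}$. Then $F[u]\le0$.
\end{enumerate}
The analogues of (i) and (iii) hold for supersolutions.
\end{theorem}

\begin{theorem}[Krylov--Safonov theory; see \cite{CC,Tr}]\label{thm:KS}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item A uniformly bounded family satisfying \eqref{eq:ext} with fixed constants is locally equi-H\"older continuous.
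\item If $u\ge0$ satisfies \eqref{eq:ext} in $B_{2r}(x_0)$, $r\le1$, then $\sup_{B_r(x_0)}u\le C(\inf_{B_r(x_0)}u+Mr^2)$ with $C=C(m,\lambda,\Lambda,\beta)$.
\item If $\cN^-[u]\le0$ in a connected open set and $u$ attains its maximum there, then $u$ is constant.
\end{enumerate}
\end{theorem}

\begin{theorem}[{\cite[\S4]{CKLS}}]\label{thm:dir}
Let $B$ be a ball and $\psi\in C(\partial B)$. For every operator $F$ on $B$ there is a solution $u\in C(\overline B)$ of $F[u]=0$ with $u=\psi$ on $\partial B$. The functions in $C(\overline B)$ that equal $\psi$ on $\partial B$ and satisfy \eqref{eq:ext} with fixed constants form a precompact set.
\end{theorem}

\subsection{Regularity of solutions and of invariant measures}

\begin{theorem}\label{thm:reg}
Let $F,G$ be operators on a ball such that $F-G$ is bounded and $G(x,0,0)=0$. Suppose that $G$ is convex in $X$, or concave in $X$, and that $|G(x,0,X)-G(y,0,X)|\le\varpi(|x-y|)|X|$ for a modulus of continuity $\varpi$. Then every solution of $F[u]=0$ belongs to $W^{2,r}_{\rm loc}$ for all $r<\infty$.
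\end{theorem}

\begin{proof}
By \cite[Theorem 3.6]{CCKS}, $u$ is twice differentiable a.e.\ and satisfies its equation pointwise a.e. Hence the pointwise defined function $g=G[u]$ is essentially bounded. By \cite[Corollary 1.6]{Sw}, $u$ is a viscosity solution of $G[u]=g$. Caffarelli's $W^{2,r}$ theorem, in the version with gradient terms \cite{Sw,Wi}, applies to this equation. See also \cite{PT} for results of this type.
\end{proof}

\begin{theorem}[Bernstein--Talenti estimate; see \cite{T}]\label{thm:plane}
Let $m\le2$. If a bounded $u\in W^{2,2}_{\rm loc}(B)$ satisfies \eqref{eq:ext} a.e.\ and $B'\Subset B$, then $\|u\|_{W^{2,2}(B')}\le C(\sup_B|u|+M)$, where $C=C(\lambda,\Lambda,\beta,B,B')$.
\end{theorem}

This is an estimate for linear equations with measurable coefficients. It applies because $u$ solves such an equation with right-hand side bounded by $M$.

\begin{theorem}[{\cite[\S1.5]{BKRS}}]\label{thm:density}
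Let $L=\tr(\tilde a(x)D^2)+\tilde b(x)\cdot\nabla$ have Borel coefficients satisfying (H2). If a probability measure $\mu$ satisfies $\int L\varphi\,d\mu=0$ for all $\varphi\in C_0^\infty(\R^m)$, then it has a density in $L^{q/(q-1)}_{\rm loc}$.
\end{theorem}

\section{Preliminary results}\label{sec:prelim}

Unless stated otherwise, $H$ is an admissible Hamiltonian. Since $\cG$ is sublinear in $(p,X)$, for $\psi\in C^2$ and a locally bounded Borel function $g$ we have
\begin{equation}\label{eq:sub}
-\cG[z]\le g\ \text{ and }\ \cG[\psi]\le-g\quad\Longrightarrow\quad-\cG[z-\psi]\le0.
\end{equation}

\begin{lemma}\label{lem:liouville}
Let $z\in C(\R^m)$ with $z=o(W)$.
\begin{enumerate}[label=(\roman*)]
\item If $R\ge R_0$ and $-\cG[z]\le0$ in $\{|x|>R\}$, then $z\le\max_{\partial B_R}z$ there. In particular $z$ attains its maximum over $\R^m$.
\item If $-\cG[z]\le s$ in $\R^m$ for a constant $s$, then $s\ge0$. If $s=0$, then $z$ is constant.
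\end{enumerate}
\end{lemma}

\begin{proof}
(i) By \eqref{eq:sub}, $-\cG[z-\varepsilon W]\le0$ in $\{|x|>R\}$, and $z-\varepsilon W\to-\infty$ at infinity. Compare with constants on large annuli and let $\varepsilon\to0$.

(ii) If $s\le0$, then $z$ is constant by (i) and Theorem \ref{thm:KS}(iii). The inequality then reads $0\le s$.
\end{proof}

A viscosity subsolution and a viscosity supersolution need not be comparable. The following class restores comparison.

\begin{definition}
A function $u\in C(\Omega)$ is an \emph{approximable subsolution} of $H=c$ in an open set $\Omega$ if every point of $\Omega$ has a neighborhood in which $u$ is the uniform limit of strong functions $u_k$ with $H[u_k]\le c_k$ a.e.\ and $c_k\to c$. \emph{Approximable supersolutions} are defined by reversing the inequality.
\end{definition}

\begin{lemma}\label{lem:comp}
Let $H[u]\le c$ and $H[v]\ge c'$ in $\Omega$. Suppose that $u$ is an approximable subsolution of $H=c$, or that $v$ is an approximable supersolution of $H=c'$.
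\begin{enumerate}[label=(\roman*)]
\item Then $-\cG[u-v]\le c-c'$ in $\Omega$.
\item If $\Omega=\R^m$ and $u,v=o(W)$, then $c'\le c$. If moreover $c'=c$, then $u-v$ is constant.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $u$ be approximable; the other case is symmetric. If $u_k-v-\varphi$ has a local maximum at $x_0$, then $v-(u_k-\varphi)$ has a local minimum there. By \eqref{eq:adm},
\[
c'\le\elimsup_{x\to x_0}H[u_k-\varphi]\le c_k+\elimsup_{x\to x_0}\cG[\varphi].
\]
Thus $-\cG[u_k-v]\le c_k-c'$, and (i) follows by stability. Lemma \ref{lem:liouville}(ii) gives (ii).
\end{proof}

For $R<\infty$, a \emph{pinned pair in $B_R$} is a pair $(c,u)\in\R\times C(\overline B_R)$ such that $H[u]=c$ in $B_R$, $u=0$ on $\partial B_R$, and $u(0)=0$. For $R=\infty$ it is a pair with $u\in\cS(c)$.

\begin{lemma}\label{lem:apriori}
There are $C$ and $R_1>R_0$, independent of the admissible Hamiltonian $H$, such that every pinned pair in $B_R$ with $R_1\le R\le\infty$ satisfies $|c|\le C$ and $|u|\le CV$. Consequently, a sequence of pinned pairs with $R_k\to\infty$ or $R_k=\infty$, possibly for different admissible Hamiltonians, has a locally uniformly convergent subsequence.
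\end{lemma}

\begin{proof}
By \eqref{eq:adm}, $-\cG[\pm u]\le h\pm c\le(1+|c|)h$. Put $N=|c|+\max_{\overline B_{R_0}}|u|$. By \eqref{eq:sub}, the functions $\pm u-(1+|c|)V$ are subsolutions of $-\cG=0$ in $\{R_0<|x|<R\}$. Comparison with constants, or Lemma \ref{lem:liouville}(i) if $R=\infty$, gives
\[
|u|\le\max_{\overline B_{R_0}}|u|+(1+|c|)V\le(1+N)V\quad\text{in }B_R.
\]
It remains to bound $N$ for large $R$. Suppose instead that there are pinned pairs $(c_k,u_k)$ with $R_k\ge k$ and $N_k\ge k$. Then $v_k=u_k/N_k$ satisfies
\[
|v_k|\le2V,\qquad-\cG[\pm v_k]\le(h\pm c_k)/N_k.
\]
By Theorem \ref{thm:KS}(i), along a subsequence $v_k\to v$ locally uniformly and $c_k/N_k\to s$. We have $v(0)=0$, $|s|+\max_{\overline B_{R_0}}|v|=1$, $v=o(W)$, and $-\cG[\pm v]\le\pm s$. Lemma \ref{lem:liouville}(ii) gives $s=0$ and then $v\equiv0$, a contradiction. The last assertion follows from Theorem \ref{thm:KS}(i).
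\end{proof}

The next result is the key to multiplicity. It uses the Bellman structure.

\begin{proposition}\label{prop:point}
Let $m\ge2$ and let $H$ be given by \eqref{eq:B}. Suppose that $u\in\cS(c)$ is both an approximable subsolution and an approximable supersolution of $H=c$ in $\R^m\setminus\{\bar x\}$. Then no ergodic constant is smaller than $c$.
\end{proposition}

\begin{proof}
Suppose that $w\in\cS(c')$ with $c'<c$, and put $z=u-w$.

\emph{Step 1. (Localization)}
By Lemma \ref{lem:comp}(i),
\[
-\cG[-z]\le c'-c<0,\qquad-\cG[z]\le c-c'\qquad\text{in }\R^m\setminus\{\bar x\}.
\]
By Lemma \ref{lem:liouville}(i), $z$ attains its minimum. Testing the first inequality with a constant shows that $\bar x$ is the only minimum point. The rest of the proof is local. We translate and subtract constants so that
\[
\bar x=0,\qquad u(0)=w(0)=0,\qquad z>0\ \text{ in }B_1\setminus\{0\}.
\]
Let $\cN^\pm$ correspond to $B_1$, and put $M_0=\sup_{B_1\times A}|f|$ and $M=M_0+|c|+|c'|$. Then $u$ and $w$ satisfy \eqref{eq:ext} in $B_1$. In $B_1\setminus\{0\}$ we have $\cN^+[z]\ge0$ and $\cN^-[z]\le M$.

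\emph{Step 2. (Extrapolation)}
For $t>1$ let $y_t=w+tz=tu-(t-1)w$. We claim that
\begin{equation}\label{eq:yt}
\cN^+[y_t]\ge-M,\qquad\cN^-[y_t]\le tM\qquad\text{in }B_1\setminus\{0\}.
\end{equation}
Let $v,\psi$ be strong and $\varphi=tv-(t-1)\psi$. For each $\alpha$,
\[
-\cL_\alpha\varphi+f=t(-\cL_\alpha v+f)-(t-1)(-\cL_\alpha\psi+f).
\]
Choosing first a minimizer $\alpha$ in $H[v]$, and then one in $H[\psi]$, we obtain
\begin{equation}\label{eq:extrap}
\cN^-[\varphi]-M_0\le tH[v]-(t-1)H[\psi]\le\cN^+[\varphi]+M_0\quad\text{a.e.}
\end{equation}

Near a point other than $0$, let $u_k\to u$ be strong with $H[u_k]\ge c_k\to c$. Suppose that $tu_k-(t-1)w-\varphi$ has a local minimum at $x_0$, and set $\psi=(tu_k-\varphi)/(t-1)$. Then $w-\psi$ has a local maximum at $x_0$, so $\eliminf_{x\to x_0}H[\psi]\le c'$. By \eqref{eq:extrap} with $v=u_k$,
\[
\elimsup_{x\to x_0}\cN^+[\varphi]\ge tc_k-(t-1)c'-M_0.
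\]
Stability gives $\cN^+[y_t]\ge tc-(t-1)c'-M_0\ge c-M_0\ge-M$. The same argument, with approximating subsolutions and the left half of \eqref{eq:extrap}, gives $\cN^-[y_t]\le tc-(t-1)c'+M_0\le tM$.

\emph{Step 3. (Barriers)}
Choose $\rho<1$ such that
\[
\cN^+[\,|x|\,]=\beta-\lambda(m-1)/|x|\le-M\qquad\text{for }0<|x|\le\rho.
\]
On $\partial B_\rho\cup\{0\}$ we have $z\ge\varepsilon|x|$ for a small $\varepsilon>0$, and $y_T\ge|x|$ for a large $T$. The first bound in \eqref{eq:yt} does not depend on $t$. Comparison in $B_\rho\setminus\{0\}$ therefore extends both inequalities to $B_\rho$. In particular
\[
\tau:=\limsup_{x\to0}\frac{-w(x)}{z(x)}\le T<\infty.
\]
Also $\cN^+[|x|^2]\le-2\lambda$ in $B_\rho$, so $\cN^-[w+M|x|^2/(2\lambda)]\le0$ there. Since $w(0)=0$, the maximum principle gives
\begin{equation}\label{eq:maxw}
\max_{\partial B_r}w\ge-Mr^2/(2\lambda)\qquad(0<r<\rho).
\end{equation}

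\emph{Step 4. (Proof that $\tau<1$)}
Suppose that $\tau\ge1$ and let $t>\tau$. Then $y_t\ge0$ near $0$. The sphere $\partial B_r$ is connected, and is covered by balls of radius $r/4$ centered on it whose number depends only on $m$. Hence Theorem \ref{thm:KS}(ii) gives $\delta\in(0,1)$, independent of $t$ and $r$, such that for small $r$
\[
\min_{\partial B_r}y\ge\delta\max_{\partial B_r}y-C_tr^2\qquad\text{for }y=y_t\text{ and }y=z.
\]
Here and below $C_t$ denotes constants independent of $r$. By \eqref{eq:maxw}, $\max_{\partial B_r}y_t\ge t\min_{\partial B_r}z-C_tr^2$. Combining these three inequalities, we get
\[
w+tz\ge t\delta^2z-C_tr^2\qquad\text{on }\partial B_r.
\]
Divide by $z\ge\varepsilon r$ and let $r\to0$. This gives $\tau\le(1-\delta^2)t$, which is false for $t$ close to $\tau$.

\emph{Step 5. (Conclusion)}
Since $\tau<1$, we have $u=w+z\ge\varepsilon'|x|$ near $0$ for some $\varepsilon'>0$. Thus $u-n|x|^2$ has a local minimum at $0$ for every $n$. The inequality $\cN^+[u]\ge-M$ holds in the whole of $B_1$, so $-2nm\lambda\ge-M$ for every $n$. This is impossible.
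\end{proof}

\section{Main results}\label{sec:main}

\subsection{The truncated problems}\label{sec:trunc}

Fix a continuous nondecreasing function $\zeta:\R\to[0,1]$ equal to $0$ on $(-\infty,-2]$, to $1/2$ on $[-1,1]$, and to $1$ on $[2,\infty)$. A \emph{switch} is the composition $\sigma$ of $\zeta$ with an affine function on $\R^m$. The constants $0$ and $1$ are switches. On a ball $B$, with the corresponding $\cN^\pm$ and with $K\ge\sup_Bh$, define
\[
H_{K,\sigma}=\sigma(x)\max\{H,\cN^+-K\}+(1-\sigma(x))\min\{H,\cN^-+K\}.
\]
This operator satisfies \eqref{eq:SC} with the same constants as $H$, and $H_{K,\sigma}(x,0,0)=H(x,0,0)$. It is nondecreasing in $\sigma$, and $H_{K,0}\le H\le H_{K,1}$. Put $G_\sigma=\sigma\cN^++(1-\sigma)\cN^-$. From $\cN^--h\le H\le\cN^++h$ we get
\begin{equation}\label{eq:close}
|H_{K,\sigma}-G_\sigma|\le K,\qquad|H_{K,\sigma}-H|\le(\cN^+-\cN^-+h-K)^+.
\end{equation}
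In particular $H_{K,\sigma}[\varphi]\to H[\varphi]$ in $L^q_{\rm loc}$ as $K\to\infty$, uniformly in $\sigma$, for each strong $\varphi$.

The sum $\cN^++\cN^-=-(\lambda+\Lambda)\tr X$ is linear. Hence $G_\sigma$ is convex in $X$ where $\sigma\ge1/2$, and concave where $\sigma\le1/2$. By the choice of $\zeta$, every point has a neighborhood on which one of these two inequalities holds throughout. By Theorem \ref{thm:reg}, \emph{all solutions of $H_{K,\sigma}[u]=c$ belong to $W^{2,r}_{\rm loc}(B)$ for every $r<\infty$.}

Now let $B=B_k$, $k\in\mathbb N$. By Theorems \ref{thm:dir} and \ref{thm:CCKS}(ii), the problem
\[
H_{K,\sigma}[U]=c\ \text{ in }B_k,\qquad U=0\ \text{ on }\partial B_k
\]
has exactly one solution $U_k(c,\sigma)$. It has the following properties.
\begin{enumerate}[label=(U\arabic*)]
\item It depends continuously on $(c,\sigma)$ in the uniform norms. This follows from compactness, stability and uniqueness.
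\item It is nondecreasing in $c$ and nonincreasing in $\sigma$, by comparison. If $\sigma\le\sigma'$ and $U_k(c,\sigma)$, $U_k(c,\sigma')$ agree at $0$, then they coincide, by Theorem \ref{thm:KS}(iii).
\item $U_k(c,\sigma)(0)$ is positive for $c>\sup_{B_k}h$ and negative for $c<-\sup_{B_k}h$. Indeed, $U$ then has no interior minimum, respectively no interior maximum.
\end{enumerate}

\begin{lemma}\label{lem:approx}
The level $K=K_k$ can be chosen for each $k$ so that the following holds. If $u_k=U_k(c_k,\sigma_k)$ and $u_k(0)=0$ for infinitely many $k$, then a subsequence of these pairs $(c_k,u_k)$ converges locally uniformly to a pair $(c,u)$ with $u\in\cS(c)$.
\end{lemma}

\begin{proof}
Fix $k$ and consider all pairs $(c,U_k(c,\sigma))$ with $U_k(c,\sigma)(0)=0$, as $K$ and $\sigma$ vary. By (U3) and Theorem \ref{thm:dir}, they form a precompact subset of $\R\times C(\overline B_k)$. By \eqref{eq:close} and stability, all their limit points as $K\to\infty$ are pinned pairs for $H$ in $B_k$. So we can choose $K_k$ such that, for every $\sigma$, each such pair lies within $1/k$ of a pinned pair for $H$ in $B_k$. Apply Lemma \ref{lem:apriori} and stability to these pinned pairs. The limit satisfies $|u|\le CV$, hence $u=o(W)$.
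\end{proof}

We keep this choice of $K_k$. By (U1) and (U3) there are numbers $c_k^\pm$ such that
\[
u_k^+=U_k(c_k^+,1)\qquad\text{and}\qquad u_k^-=U_k(c_k^-,0)
\]
vanish at $0$. They satisfy $H[u_k^+]\le c_k^+$ and $H[u_k^-]\ge c_k^-$ a.e.\ in $B_k$.

\begin{proposition}\label{prop:ends}
There is a largest ergodic constant $c_+$ and a smallest one $c_-$. The sets $\cS(c_\pm)=\{u_\pm\}$ are singletons, and $(c_k^\pm,u_k^\pm)\to(c_\pm,u_\pm)$ locally uniformly. If some corrector is strong, then $c_-=c_+$.
\end{proposition}

\begin{proof}
By Lemma \ref{lem:approx}, every subsequence of $(c_k^+,u_k^+)$ has a limit point $(c_+,u_+)$ with $u_+\in\cS(c_+)$. The function $u_+$ is an approximable subsolution in $\R^m$. If $v\in\cS(c)$, Lemma \ref{lem:comp}(ii) gives $c\le c_+$, and $v=u_+$ in case of equality. This identifies the limit point, so the whole sequence converges. The argument for $c_-$ is symmetric, and $u_-$ is an approximable supersolution. A strong corrector is approximable from both sides, so its constant is both the largest and the smallest.
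\end{proof}

\subsection{The primal problem and duality}

In this subsection $H$ is given by \eqref{eq:B}. Let $\Pi$ be the set of \emph{invariant occupation measures}, that is, Borel probability measures $\pi$ on $\R^m\times A$ such that
\begin{equation}\label{eq:occ}
\int\cL_\alpha\varphi(x)\,d\pi(x,\alpha)=0\qquad\text{for all }\varphi\in C_0^\infty(\R^m).
\end{equation}
For a Borel feedback $\fb:\R^m\to A$, let $\cL_\fb$ and $f_\fb$ be obtained by inserting $\alpha=\fb(x)$. Let $\cM_\fb$ be the set of probability measures $\mu$ on $\R^m$ with $\int\cL_\fb\varphi\,d\mu=0$ for all $\varphi\in C_0^\infty(\R^m)$.

\begin{proposition}\label{prop:dual}
The sets $\Pi$ and $\cM_\fb$ are nonempty, $h$ is integrable with respect to all their elements, and
\begin{equation}\label{eq:dual}
c_-=\min_{\pi\in\Pi}\int f\,d\pi,\qquad c_+=\inf_{\fb}\ \max_{\mu\in\cM_\fb}\int f_\fb\,d\mu.
\end{equation}
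\end{proposition}

\begin{proof}
\emph{Step 1. (Weak duality)}
Let $\pi\in\Pi$. Its $x$-marginal is invariant for the operator whose coefficients are the conditional means of $a$ and $b$ given $x$. By Theorem \ref{thm:density}, this marginal has a density in $L^{q/(q-1)}_{\rm loc}$. So \eqref{eq:occ} extends to compactly supported $\varphi\in W^{2,q}$.

Let $\Phi_n$ be smooth, concave and nondecreasing, with $\Phi_n'=1$ on $(-\infty,n]$ and $\Phi_n=0$ on $[n+1,\infty)$. Then $\cL_\alpha\Phi_n(y)\le\Phi_n'(y)\cL_\alpha y$. Choose $C_0>0$ such that $\cL_\alpha V\le C_0-h$ and $\cL_\alpha W\le C_0$ everywhere. Testing \eqref{eq:occ} with $\Phi_n(V+W)$ and using Fatou's lemma gives $\int h\,d\pi\le2C_0$.

Fix $\varepsilon>0$ and $n$. Choose $\rho$ such that $y=u_-+\varepsilon W>n+2$ for $|x|\ge\rho$, and let $y_k=u_k^-+\varepsilon W$. For large $k$, the function $\Phi_n(y_k)\mathbf 1_{B_\rho}$ belongs to $W^{2,q}$ and has compact support. For a.e.\ $x\in B_\rho$ and all $\alpha$ we have $\cL_\alpha u_k^-\le f-c_k^-$. Therefore
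\[
0\le\int_{B_\rho\times A}\Phi_n'(y_k)\,(f-c_k^-+\varepsilon C_0)\,d\pi.
\]
Letting $k\to\infty$ gives $0\le\int\Phi_n'(y)(f-c_-+\varepsilon C_0)\,d\pi$. Now let $n\to\infty$ and then $\varepsilon\to0$. By dominated convergence, $\int f\,d\pi\ge c_-$.

\emph{Step 2. (An optimal measure)}
Let $\mathscr E$ be the vector lattice of functions $g(x,\alpha)$ that are Borel in $x$, continuous in $\alpha$, and bounded in modulus by a multiple of $h$. Let $H^g$ be \eqref{eq:B} with cost $g$. Assumption (H3) holds for $g$ after multiplying $h$ and $V$ by a constant. So $H^g$ has a smallest ergodic constant $\mathfrak c(g)$.

By scaling, $\mathfrak c$ is positively homogeneous. Moreover, for $s\in\R$ and $\varphi\in C_0^\infty$,
\[
\mathfrak c(g+g')\ge\mathfrak c(g)+\mathfrak c(g'),\qquad\mathfrak c(g)\ge0\ \text{ if }g\ge0,\qquad\mathfrak c(s+\cL_\alpha\varphi)=s.
\]
All three follow from Lemma \ref{lem:comp}(ii). For the first, the sum of the correctors $u_-$ of $H^g$ and $H^{g'}$ is an approximable supersolution of $H^{g+g'}=\mathfrak c(g)+\mathfrak c(g')$. For the second, $0$ is a strong supersolution of $H^g=0$. For the third, $\varphi$ is a strong solution with constant $s$.

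Apply the Hahn--Banach theorem to the sublinear functional $g\mapsto-\mathfrak c(-g)$. It gives a linear functional $\ell$ on $\mathscr E$ with
\[
\ell(f)=\mathfrak c(f)=c_-,\qquad\mathfrak c(g)\le\ell(g)\le-\mathfrak c(-g)\quad(g\in\mathscr E).
\]
Thus $\ell$ is positive, $\ell(1)=1$, and $\ell(\cL_\alpha\varphi)=0$.

Let $g_j\in\mathscr E$ decrease to $0$ pointwise. By Dini's theorem $\max_\alpha g_j(x,\alpha)\downarrow0$ for each $x$, and this convergence also holds in $L^q_{\rm loc}$. The $g_j$ are dominated by one multiple of $h$. By Lemma \ref{lem:apriori} and stability, the sequence $\mathfrak c(-g_j)$ is bounded and its limit points are ergodic constants of $H^0$. Since $H^0$ has the strong corrector $0$, its only ergodic constant is $0$. Hence $0\le\ell(g_j)\le-\mathfrak c(-g_j)\to0$. By the Daniell--Stone theorem, $\ell$ is integration against a Borel probability measure $\pi$. Then $\pi\in\Pi$ and $\int f\,d\pi=c_-$.

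\emph{Step 3. (The largest constant)}
The linear Hamiltonian $H^\fb[u]=-\cL_\fb u+f_\fb$ is admissible. Apply Steps 1 and 2 to the single operator $\cL_\fb$ with cost $-f_\fb$, and change $u$ into $-u$. This shows that $\cM_\fb\ne\emptyset$, that $h$ is integrable for its elements, and that
\begin{equation}\label{eq:lin}
c_+(H^\fb)=\max_{\mu\in\cM_\fb}\int f_\fb\,d\mu.
\end{equation}
Since $H^\fb\ge H$, we have $H^\fb[u_+]\ge c_+$. Lemma \ref{lem:comp}(ii), applied to $H^\fb$ and its corrector for $c_+(H^\fb)$, gives $c_+\le c_+(H^\fb)$.

Conversely, by measurable selection there is a feedback $\fb_k$ with $H^{\fb_k}[u_k^+]=H[u_k^+]\le c_k^+$ a.e.\ in $B_k$. Let $w_k$ be the corrector of $H^{\fb_k}$ for $\tilde c_k=c_+(H^{\fb_k})$. By Lemma \ref{lem:comp}(i),
\[
-\cG[u_k^+-w_k]\le c_k^+-\tilde c_k\quad\text{in }B_k.
\]
By Lemma \ref{lem:apriori}, along a subsequence $(\tilde c_k,w_k)\to(\tilde c,w)$ with $|w|\le CV$. In the limit $-\cG[u_+-w]\le c_+-\tilde c$ in $\R^m$. Lemma \ref{lem:liouville}(ii) gives $\tilde c\le c_+$. Together with \eqref{eq:lin}, this proves the second formula.
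\end{proof}

\begin{remark}
By Lemma \ref{lem:comp}, $c_-$ is the largest $c$ for which $H=c$ has an approximable supersolution of growth $o(W)$. This maximization plays the role of the dual problem in \cite{K}, and the first formula in \eqref{eq:dual} says that there is no duality gap. Among viscosity solutions, the dual problem therefore selects the \emph{smallest} ergodic constant.
\end{remark}

\subsection{The ergodic HJB equation}

\begin{theorem}\label{thm:main}
Assume (H1)--(H3) and let $H$ be admissible.
\begin{enumerate}[label=(\roman*)]
\item The ergodic constants form a nonempty compact interval $[c_-,c_+]$. There is $C$ such that every corrector satisfies $|u|\le CV$.
\item Each of $\cS(c_-)$ and $\cS(c_+)$ has exactly one element.
\item If some corrector is strong, then $c_-=c_+$. This is always the case when $m\le2$.
\end{enumerate}
If $H$ is the Bellman Hamiltonian \eqref{eq:B}, then also:
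\begin{enumerate}[label=(\roman*),start=4]
\item For every $c\in(c_-,c_+)$ there is a point $x_0$ such that $\{u(x_0):u\in\cS(c)\}$ contains a nonempty open interval.
\item The endpoints $c_\pm$ are given by \eqref{eq:dual}.
\item If $a$ is continuous on $\R^m\times A$, there is exactly one pair $(c,u)$ with $u\in\cS(c)$. The function $u$ belongs to $W^{2,r}_{\rm loc}(\R^m)$ for all $r<\infty$ and solves \eqref{eq:E} a.e. There are Borel feedbacks with
\[
\fb(x)\in\argmin_{\alpha\in A}\{-\cL_\alpha u(x)+f(x,\alpha)\}\quad\text{a.e.},
\]
and $c=\int f_\fb\,d\mu$ for each of them and every $\mu\in\cM_\fb$.
\end{enumerate}
\end{theorem}

\begin{proof}
The bound in (i) is Lemma \ref{lem:apriori}. Proposition \ref{prop:ends} gives (ii) and the first sentence of (iii). Proposition \ref{prop:dual} gives (v).

\emph{Step 1. (Strong solutions)}
Let $m\le2$, $u\in\cS(c)$, and let $B$ be a ball. Solve $H_{K,1}[v_K]=c$ in $B$ with $v_K=u$ on $\partial B$. The $v_K$ are strong and satisfy \eqref{eq:ext} with constants independent of $K$. By Theorems \ref{thm:dir} and \ref{thm:plane}, as $K\to\infty$ a subsequence converges in $C(\overline B)$ to some $v\in W^{2,2}_{\rm loc}(B)$. Stability gives $H[v]=c$, and comparison gives $v=u$. This completes (iii).

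In the setting of (vi), apply Theorem \ref{thm:reg} with $F=H-c$ and $G=-\cG$. It shows that correctors lie in $W^{2,r}_{\rm loc}$ for all $r<\infty$. The pair $(c,u)$ is then unique by (ii) and (iii). A minimizing feedback $\fb$ exists by measurable selection. For any such feedback $u$ is a strong corrector of $H^\fb$, so $c_-(H^\fb)=c_+(H^\fb)=c$. By Proposition \ref{prop:dual} for the single operator $\cL_\fb$, the minimum and the maximum of $\int f_\fb\,d\mu$ over $\cM_\fb$ both equal $c$. This proves (vi).

\emph{Step 2. (Sliding a hyperplane)}
Let $c\in(c_-,c_+)$; by Step 1, $m\ge3$. For large $k$ we have $c_k^-<c<c_k^+$. By (U2),
\[
U_k(c,0)(0)\ge0\ge U_k(c,1)(0).
\]
For a unit vector $e$ and $|t|\le k+2$, consider the switch
\[
\sigma_{k,e,t}(x)=\zeta\big(k(t-x\cdot e)\big).
\]
It is nondecreasing in $t$. On $B_k$ it equals $0$ for $t=-k-2$ and $1$ for $t=k+2$. By (U1) there is $t_k(e)$ such that
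\[
u_{k,e}:=U_k(c,\sigma_{k,e,t_k(e)})
\]
vanishes at $0$. By Lemma \ref{lem:approx}, $\cS(c)\ne\emptyset$. This completes (i).

By (U2), the function $u_{k,e}$ does not depend on the choice of $t_k(e)$. It follows that $e\mapsto u_{k,e}$ is continuous. Indeed, let $e^j\to e$, and let $t_k(e^j)\to t$ along a subsequence. By (U1), along it $u_{k,e^j}\to U_k(c,\sigma_{k,e,t})$. This limit vanishes at $0$, so it is $u_{k,e}$.

\emph{Step 3. (Two different correctors)}
Now let $H$ be given by \eqref{eq:B}, and let $e_1,\dots,e_m$ be the canonical basis. Pass to a subsequence along which, for all $e\in\{\pm e_1,\dots,\pm e_m\}$,
\[
u_{k,e}\to u_e\in\cS(c),\qquad t_k(e)\to t(e)\in[-\infty,+\infty].
\]
On a compact subset of $\{x\cdot e<t(e)\}$ the switch equals $1$ for large $k$, so $H[u_{k,e}]\le c$ a.e.\ there. Hence $u_e$ is an approximable subsolution in $\{x\cdot e<t(e)\}$. Likewise, it is an approximable supersolution in $\{x\cdot e>t(e)\}$.

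Suppose that all $2m$ limits equal one function $u$. Put $s_i=t(e_i)$ and $s_i'=-t(-e_i)$. Then $u$ is
\begin{align*}
&\text{an approximable subsolution in }\{x_i<s_i\}\cup\{x_i>s_i'\},\\
&\text{an approximable supersolution in }\{x_i>s_i\}\cup\{x_i<s_i'\}.
\end{align*}
The first set is not $\R^m$, since otherwise Lemma \ref{lem:comp}(ii) with $v=u_+$ would give $c_+\le c$. Similarly the second set is not $\R^m$, since $c>c_-$. So each of the intervals $[s_i,s_i']$ and $[s_i',s_i]$ contains a real number, which means $s_i=s_i'\in\R$.

Thus $u$ is approximable from both sides in $\{x_i\ne s_i\}$ for every $i$, that is, away from the point $(s_1,\dots,s_m)$. Since $c_-<c$, this contradicts Proposition \ref{prop:point}.

\emph{Step 4. (Rotating the hyperplane)}
By Step 3 there are $e,e'$ and $x_0$ with $u_e(x_0)<u_{e'}(x_0)$. Let $s$ lie strictly between these values. For large $k$ in our subsequence, $u_{k,e}(x_0)<s<u_{k,e'}(x_0)$. The unit sphere is connected, so by Step 2 there is a unit vector $e^k$ with $u_{k,e^k}(x_0)=s$. Lemma \ref{lem:approx} gives an element of $\cS(c)$ with value $s$ at $x_0$. This proves (iv).
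\end{proof}

We now specialize to the setting of \cite{K}.

\begin{corollary}\label{cor:K}
Assume (H1), that $b$ is locally bounded, and \eqref{eq:K} with $d\ge0$. Put
\[
\eta_*=\frac{\gamma_2}{\chi\overline\Lambda},\qquad\kappa=d+2-\chi.
\]
For every $\eta\in(0,\eta_*)$, (H2) and (H3) hold with $W=e^{\eta|x|^\chi}$ for $|x|\ge1$. Thus Theorem \ref{thm:main} applies to \eqref{eq:B}. The sets $\cS(c)$ do not depend on $\eta$, and all correctors satisfy
\[
|u(x)|\le C\begin{cases}1+|x|^\kappa&\text{if }\kappa>0,\\ \log(2+|x|)&\text{if }\kappa=0,\\ 1&\text{if }\kappa<0.\end{cases}
\]
In particular, if $a$ is continuous, there is exactly one solution $(c,u)$ with $u(0)=0$ and $u=O(e^{\eta|x|^\chi})$ for some $\eta<\eta_*$. It has the properties in Theorem \ref{thm:main}(vi).
\end{corollary}

\begin{proof}
Assumption (H2) is clear. For a radial function $\psi(r)$, $r=|x|$, with $\psi'\ge0$, \eqref{eq:K} gives
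\[
\cL_\alpha\psi\le\overline\Lambda(\psi'')^++\frac{\psi'}r\big((m-1)\overline\Lambda+\gamma_1-\gamma_2r^\chi\big).
\]
If $\psi'=r^{d+1-\chi}$, the right-hand side is $-r^d(\gamma_2+o(1))$. Take $h=(1+K_f)(1+r)^d$, and $V=2+C\int_1^rs^{d+1-\chi}ds$ for $r\ge1$ with $C$ large. Then $\cL_\alpha V\le-h$ for large $r$. If $\psi=e^{\eta r^\chi}$, the right-hand side is
\[
\eta\chi r^{2\chi-2}e^{\eta r^\chi}\big(\overline\Lambda\eta\chi-\gamma_2+o(1)\big),
\]
which is negative for large $r$. Extend $V$ and $W$ to $B_1$ as $C^2$ functions not smaller than $1$. Then (H3) holds. The stated bounds are $|u|\le CV$, and they imply the independence of $\eta$.
\end{proof}

\subsection{Examples}

The first example shows that the interval can have positive length, so that Theorem \ref{thm:main}(iv) is not vacuous.

\begin{example}\label{ex:linear}
\emph{For every $m\ge3$ there is a linear equation satisfying the assumptions of Corollary \ref{cor:K}, with $f\in C_0^\infty(\R^m)$, for which $c_-<c_+$.}

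By \cite{N,S2}, there is a measurable uniformly elliptic matrix $a$ on $B_1$ such that $\tr(aD^2v)=0$ has two different solutions $v_1,v_2\in C(\overline B_1)$ with the same boundary values. They are constructed as limits of solutions for smooth coefficients converging a.e., so they are viscosity solutions by stability. Set $a=I$ outside $B_1$ and $b=-x\mathbf 1_{\{|x|\ge2\}}$.

Let $\delta=\max|v_1-v_2|$, and choose $\phi\in C^\infty(\R^m)$ with $|\phi-v_i|\le\delta/8$ on $\partial B_1$. For $\varepsilon\in(0,1)$, let $v$ solve $-\cL v=0$ in $B_{1+\varepsilon}$ with $v=\phi$ on the boundary. The functions $\phi\pm C((1+\varepsilon)^2-|x|^2)$ are barriers, with $C$ independent of $\varepsilon$. So we can fix $\varepsilon$ such that $|v-v_i|\le\delta/4$ on $\partial B_1$.

Take $\xi\in C_0^\infty(B_{1+\varepsilon})$ equal to $1$ near $\overline B_1$. Put $f=0$ on $\overline B_1$ and $f=\Delta(\xi v)$ elsewhere. Since $v$ is harmonic in $B_{1+\varepsilon}\setminus\overline B_1$, we have $f\in C_0^\infty$ and $\xi v-v(0)\in\cS(0)$.

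If $c_-=c_+$, this corrector equals both $u_-$ and $u_+$, so it is approximable from both sides. Lemma \ref{lem:comp}(i) and the maximum principle then give $|v-v_i|\le\delta/4$ in $B_1$ for $i=1,2$. Hence $\delta\le\delta/2$, a contradiction.
\end{example}

The second example shows that the Bellman structure cannot be dropped from Proposition \ref{prop:point} or Theorem \ref{thm:main}(iv). It uses homogeneous functions with indefinite Hessian, in the spirit of Safonov \cite{S1}.

\begin{example}\label{ex:nonconcave}
\emph{For $m\ge4$ there is an admissible Hamiltonian, continuous for $x\ne0$, such that $\cS(c)$ has exactly one element for every $c\in[-1/4,1/4]$.}

Write $x=(x',x'')\in\R^2\times\R^{m-2}$ and, for $x\neq0$ and $|t|\le1/2$, set
\[
\omega(x)=\frac{|x'|^2-|x''|^2}{|x|^2},\qquad v_t(x)=|x|^{1/2}(\omega(x)+t),\qquad v_t(0)=0.
\]
Each of the two factors of $\R^m$ contains a unit vector $e$ orthogonal to $x$. For these vectors
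\[
\partial_{ee}v_t=|x|^{-3/2}\big(\pm2-\tfrac32\omega+\tfrac t2\big),
\]
with the plus sign for the first factor. So $D^2v_t$ has eigenvalues of both signs, and so does $D^2|x|^{1/2}$.

Let $\Sigma(x)=\{0\}\cup\{D^2v_t(x):|t|\le1/2\}$, and $\mathcal P(Y)=\max\{\tr(\tilde aY):I\le\tilde a\le\Lambda I\}$. By homogeneity and compactness, we can fix $\Lambda$ so large that $\mathcal P(Y-Y')\ge0$ for all $x\ne0$ and $Y,Y'\in\Sigma(x)$. With $b(x)=-|x|^{-1/2}x$, define
\[
H(x,p,X)=\min_{Y\in\Sigma(x)}\mathcal P(Y-X)-b(x)\cdot p-\tfrac12\omega(x).
\]
At the origin take $\Sigma=\{0\}$, $b=0$ and $\omega=0$. The minimum vanishes whenever $X\in\Sigma(x)$, in particular at $X=0$. Hence $H$ is admissible for the family with drift $b$ and all matrices $I\le\tilde a\le\Lambda I$. This family satisfies (H1)--(H3) by Corollary \ref{cor:K}, with $\chi=3/2$ and $d=0$.

By Euler's identity, $H[v_t]=t/2$ for $x\ne0$. No test function touches $v_t$ at the origin. Indeed, $W^{2,m}_{\rm loc}\subset C^{3/4}_{\rm loc}$, while $v_t$ changes sign and is homogeneous of degree $1/2$. So $v_t\in\cS(t/2)$.

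Let $v\in\cS(t/2)$. Since $v_t$ is smooth away from $0$, both functions $z=\pm(v-v_t)$ satisfy $-\cG[z]\le0$ in $\R^m\setminus\{0\}$. By Lemma \ref{lem:liouville}(i) and the strong maximum principle, $\max z=z(0)=0$. Therefore $v=v_t$.
\end{example}

The last example concerns the two exponents in Corollary \ref{cor:K}.

\begin{example}\label{ex:growth}
Let $m=1$, $a=1$, $f=|x|^d$ with $d\ge1$, and $b=-\Psi'$, where $\Psi=\chi^{-1}(1+x^2)^{\chi/2}$. Then \eqref{eq:K} holds with $\gamma_2=\overline\Lambda=1$, so $\eta_*=1/\chi$. For every $c\in\R$, a solution of \eqref{eq:E} is given by
\[
u'(x)=e^{\Psi(x)}\int_0^x(f(s)-c)e^{-\Psi(s)}\,ds,\qquad u(0)=0.
\]
All these solutions are $O(e^{\eta|x|^\chi})$ for every $\eta>\eta_*$. So $\eta_*$ cannot be increased.

If $c$ is the mean of $f$ for the weight $e^{-\Psi}$, the integral over $(0,\infty)$ vanishes. L'H\^opital's rule then gives $u'(x)\sim-x^{d+1-\chi}$ as $x\to+\infty$. This $u$ is the corrector, and it attains the growth in Corollary \ref{cor:K}.

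In \cite{K} the growth exponent is given as $d+1-\theta$ in the introduction and as $d-1+\theta$ in the theorem. The first value agrees with $\kappa$ when $\chi=\theta+1$. In general the exponent has to depend on $\chi$. For $\chi=1$ the drift above is bounded, so $\theta=1$ is allowed and both values equal $d$, whereas $|u|$ grows like $|x|^{d+1}$.
\end{example}

\end{document}
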